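# Optimal Rates for Convex-Concave Min-Max Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a min-max Stackelberg game, the leader's action restricts the actions open to the follower. For games whose value function is convex, Goktas and Greenwald (2021) state four complexity bounds for nested gradient descent, ranging from $\tilde O(\varepsilon^{-1})$ to $O(\varepsilon^{-3})$. We determine the optimal dependence on $\varepsilon$ of deterministic methods in all four cases, up to logarithms. When the game is smooth and the follower's payoff is strongly concave, the value function is smooth even if the KKT multipliers are not unique. Acceleration then improves $\tilde O(\varepsilon^{-2})$ to $\tilde O(\varepsilon^{-1/2})$, and $\tilde O(\varepsilon^{-1})$ to $O(\log^2\varepsilon^{-1})$. Our lower bounds match these rates in the condition numbers as well. When the follower's payoff is only concave, we obtain the optimal exponent $\varepsilon^{-1/2}$ with a factor polynomial in the leader's dimension. That factor cannot simply be dropped: with no restriction on the size of the game, $2^{\Omega(1/\varepsilon)}$ oracle calls are necessary, even for smooth games with a linear value function.

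## 1 Introduction

Min-max problems are a standard model in adversarial learning, robust optimization, and the computation of market equilibria. In several of these applications one player's choice constrains the other's, as prices constrain a buyer. This leads to the **min-max Stackelberg game**

$$\min_{x\in X}\ \max_{y\in Y:\ g(x,y)\ge 0} f(x,y).$$

The inner maximum, as a function of $x$, is the leader's **value function** $V$. The game is **convex-concave** when $V$ is convex and the follower solves a concave program.

Goktas and Greenwald (2021) solve such games with two loops. The inner loop approximates the follower's best response. The outer loop treats the $x$-gradient of the follower's Lagrangian as a subgradient of $V$. Whether this works, and whether it can be accelerated, depends on the curvature of the follower's payoff.

**Example 1.** Let the leader choose $x\in[-1,1]$. Let the follower maximize $t$ over $(y,t)\in[-1,1]\times[-3,3]$, subject to $x-t\ge0$ and $2xy-t\ge0$. The game is smooth, Slater's condition holds, and $V(x)=\min\{x,2|x|\}=x$. At $x=0$, the action $(0,0)$ is a best response with KKT multipliers $(0,1)$. The $x$-gradient of the Lagrangian there is $0$, although $V'(0)=1$. A leader who follows this gradient never moves.

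We show that strong concavity rules out this behavior in the interior of $X$ and makes $V$ smooth. Without strong concavity, the difficulty affects every deterministic method in high dimension.

### 1.1 Contributions

Table 1 compares our results with the nested gradient descent theorem of Goktas and Greenwald (2021).

**Table 1.** Oracle calls needed for an $(\varepsilon,\varepsilon)$-Stackelberg equilibrium. Here $\ell$ is a smoothness constant, $\mu_x$ and $\mu_y$ are the moduli of strong convexity and concavity, $\kappa=\ell/\mu_y$, and $n$ is the leader's dimension.

| $V$ | $f(x,\cdot)$ | Earlier bound | Our upper bound | Lower bound |
|---|---|---|---|---|
| strongly convex | strongly concave | $\tilde O(\varepsilon^{-1})$ | $\tilde O(\kappa\sqrt{\ell/\mu_x})$ | $\Omega(\kappa\sqrt{\ell/\mu_x}\log\varepsilon^{-1})$ |
| convex | strongly concave | $\tilde O(\varepsilon^{-2})$ | $\tilde O(\kappa\sqrt{\ell/\varepsilon})$ | $\Omega(\kappa\sqrt{\ell/\varepsilon})$ |
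| strongly convex | concave | $O(\varepsilon^{-2})$ | $\tilde O(n^{7.5}\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1/2})$ for $n=1$; $2^{\Omega(\varepsilon^{-1/2})}$ for large $n$ |
| convex | concave | $O(\varepsilon^{-3})$ | $\tilde O(n^{7.5}\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1/2})$ for $n=1$; $2^{\Omega(\varepsilon^{-1})}$ for large $n$ |

The first two rows rest on a smooth envelope theorem (Theorem 1). It answers a question of Goktas and Greenwald, who ask for conditions under which $V$ is Lipschitz-smooth. Slater's condition is the only constraint qualification it needs. For these rows we add one hypothesis to theirs, namely that each $\nabla_xg_k$ is Lipschitz. The resulting method (Theorem 2) is optimal up to logarithms (Theorem 4). In particular, coupling the action sets raises the complexity by a factor of $\sqrt\kappa$, even when the constraints are linear and known.

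The last two rows need no additional hypothesis (Theorem 3). They improve the earlier bounds when $\varepsilon$ is small relative to $1/n$. Theorem 5 shows why no dimension-free improvement is offered. No bound polynomial in $1/\varepsilon$, including the earlier ones, can hold with constants that depend only on diameters, Lipschitz and smoothness constants, and the Slater margin.

### 1.2 Related Work

Goktas and Greenwald (2022) give single-loop methods with an $O(\varepsilon^{-2})$ rate, which take the equilibrium multipliers as input. Goktas, Zhao and Greenwald (2022) study no-regret dynamics. Goktas, Prakash and Greenwald (2023) treat stochastic oracles, assuming that $f$ and $g$ are smooth. If $V$ is not convex, the problem is NP-hard even with linear constraints (Tsaknakis et al., 2021).

Envelope formulas for saddle-point problems appear in Milgrom and Segal (2002). Failures like that of Example 1 have been noted by Bolte et al. (2026) and Ramadan et al. (2026). Work on bilevel problems with coupled constraints commonly obtains differentiability from linear independence of the constraint gradients (Jiang et al., 2024). We rely instead on the classical principle that a convex, semiconcave function has a Lipschitz gradient (Cannarsa and Sinestrari, 2004). Our outer loop is Nesterov's method in the form given by Tseng (2008), with errors handled as in Devolder et al. (2014).

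With independent action sets and a strongly-convex-strongly-concave objective, the optimal complexity is $\tilde\Theta(\sqrt{\kappa\ell/\mu_x})$ (Lin et al., 2020; Zhang, Hong and Zhang, 2022). Ji and Liang (2021) and Chen, Ji and Zhang (2025) give nested accelerated methods and lower bounds for general-sum bilevel problems with an unconstrained follower. Theorem 4 borrows the idea of placing follower chains between leader coordinates from Li et al. (2021) and Zhang et al. (2021). Theorem 5 hides part of the follower's solution behind a chain, as Chen, Xu and Zhang (2023) do in the general-sum setting. In a zero-sum game that device alone is insufficient, because an approximate best response already reveals the leader's loss.

Theorem 3 applies the derivative-free ellipsoid approach of Nemirovski and Yudin (1983) to approximate values of $V$. We do not claim that approach as new, and we include a proof to make its error tolerance explicit. Belloni et al. (2015) give a randomized alternative. Fomin and Gasnikov (2026) study a low-dimensional player in games with independent action sets.

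## 2 Preliminaries

**Notation.** Norms are Euclidean unless marked otherwise, and $\Pi_Z$ is the projection onto $Z$. A function is **$\ell$-smooth** if its gradient is $\ell$-Lipschitz. The notation $\tilde O$ hides logarithmic factors in the accuracy and the problem parameters.

### 2.1 Min-Max Stackelberg Games

A game $(X,Y,f,g)$ has action sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, objective $f$, and constraints $g=(g_1,\dots,g_K)$. Write

$$C(x)=\{y\in Y:g(x,y)\ge0\},\qquad V(x)=\max_{y\in C(x)}f(x,y),\qquad V^*=\min_XV.$$

The **Lagrangian** is $\mathcal L(x,y,\lambda)=f(x,y)+\langle\lambda,g(x,y)\rangle$. A **$\delta$-best response** to $x$ is a point $y\in C(x)$ with $f(x,y)\ge V(x)-\delta$.

**Definition 1** (Goktas and Greenwald, 2021). A pair $x\in X$, $y\in C(x)$ is an **$(\varepsilon,\delta)$-Stackelberg equilibrium** if $V(x)-\delta\le f(x,y)\le V^*+\varepsilon$.

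We say **$\varepsilon$-equilibrium** when $\delta=\varepsilon$. Such a pair satisfies $V(x)\le V^*+2\varepsilon$.

### 2.2 Oracle Model

An algorithm knows $X$, $Y$, and the numerical constants of Section 3. It accesses $f$ and $g$ through two kinds of **calls**.

- An **evaluation** at $(x,y)\in X\times Y$ returns the values and gradients of $f,g_1,\dots,g_K$. The gradients $\nabla_yg_k$ are returned only where they exist.
- A **projection** at $(x,y')\in X\times\mathbb R^m$ returns $y^+=\Pi_{C(x)}(y')$ and its least-norm multiplier $\nu\ge0$. Thus $\langle\nu,g(x,y^+)\rangle=0$, and $y^+$ maximizes $-\frac12\|u-y'\|^2+\langle\nu,g(x,u)\rangle$ over $u\in Y$.

An inner iteration of nested gradient descent makes one call of each kind, so the counts in Table 1 are comparable. That method also receives optimal multipliers of the follower's problem for free. Our methods do not use them.

## 3 Assumptions

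The first assumption is the setting of the earlier nested gradient descent theorem.

**Assumption 1.**

1. $X$ and $Y$ are non-empty, compact, and convex.
2. $f$ is $\ell_f$-smooth, and each $g_k$ and $\nabla_xg_k$ is continuous.
3. (Slater's condition) There is $\sigma>0$ such that every $x\in X$ admits $\hat y\in Y$ with $\min_kg_k(x,\hat y)\ge\sigma$.
4. $V$ is convex.
5. $f,g_1,\dots,g_K$ are concave in $y$.

By compactness, the pointwise form of Slater's condition gives a uniform $\sigma$. By Berge's maximum theorem, $V$ is continuous. Passing to the affine hull, we assume that $X$ has non-empty interior. Let $D_x,D_y$ be the diameters of $X,Y$. Fix bounds $M\ge\max\|\nabla_yf\|$ and $\Delta\ge\max_XV-V^*$.

The second assumption is used only for the first two rows of Table 1.

**Assumption 2.** For every $x$, the function $f(x,\cdot)$ is $\mu_y$-strongly concave, where $0<\mu_y\le\ell_f$. Each $\nabla_xg_k$ is $\ell_g$-Lipschitz on $X\times Y$.

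Some condition on $\nabla_xg$ is needed for smoothness. For example, take $f=y-y^2/4$, $Y=[-2,2]$, and the constraint $y\le h(x)$ with $|h|\le1$. Then $V=h-h^2/4$ is no smoother than $h$.

Under Assumption 2, put

$$B=\frac{MD_y+\ell_fD_y^2}{\sigma},\qquad \ell=\ell_f+B\ell_g,\qquad \kappa=\frac{\ell}{\mu_y}.$$

All Lagrangian multipliers we use satisfy $\|\lambda\|_1\le B$, so $\nabla_x\mathcal L(\cdot,\cdot,\lambda)$ is $\ell$-Lipschitz. For affine constraints, $\ell=\ell_f$.

Finally, fix $x^\circ\in X$ and $\alpha\ge1$ such that

$$x^\circ-(u-x^\circ)/\alpha\in X\quad\text{for all }u\in X.\tag{1}$$

The center of a centrally symmetric set has $\alpha=1$, and the centroid of any convex body has $\alpha\le n$. Only $\log\alpha$ enters our bounds.

## 4 Accelerated Methods via a Smooth Envelope Theorem

All proofs are in the appendix. Under Assumption 2 the best response $y^*(x)$ is unique, but its multipliers need not be. Convexity of $V$ forces all of them to give the same gradient.

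**Theorem 1 (Smooth Envelope Theorem).** Under Assumptions 1 and 2, $V$ is differentiable on the interior of $X$. At each interior point, and for every KKT multiplier $\lambda$ of $y^*(x)$,

$$\nabla V(x)=\nabla_x\mathcal L(x,y^*(x),\lambda).$$

On the interior of $X$, the map $\nabla V$ is $\ell(1+\kappa)$-Lipschitz and $y^*$ is $(2\kappa+1)$-Lipschitz.

The formula can fail on the boundary. Take $X=[0,1]$, $Y=[-2,2]$, $f=y+(x^2-y^2)/4$, and constraints $x-y\ge0$ and $-x-y\ge0$. Then $V(x)=-x$, but at $x=0$ the multiplier $(1,0)$ gives $\nabla_x\mathcal L=1$. Our method therefore works on a slightly smaller copy of $X$.

Both of its loops use the routine $\mathrm{AGD}(Z,L,T,w_0)$. This routine sets $v_0=w_0$ and, for $k=0,\dots,T-1$, computes

$$\tau_k=\tfrac2{k+2},\qquad x_k=(1-\tau_k)w_k+\tau_kv_k,$$
$$v_{k+1}=\Pi_Z\big(v_k-G(x_k)/(\tau_kL)\big),\qquad w_{k+1}=(1-\tau_k)w_k+\tau_kv_{k+1},$$

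where $G$ is a gradient estimate. It returns $w_T$.

**Algorithm 1 (Accelerated Nested Gradient Descent).** *Inputs:* $\theta,\gamma,T,S$.

1. Set $X_\theta=x^\circ+(1-\theta)(X-x^\circ)$ and $w=x^\circ$.
2. Repeat $S$ times: set $w\leftarrow\mathrm{AGD}(X_\theta,3\kappa\ell,T,w)$, computing $G(x)$ as follows.
   - Find a $\gamma$-best response $y$ by restarted AGD on $-f(x,\cdot)$ over $C(x)$.
   - Project $y+\nabla_yf(x,y)/\ell_f$ onto $C(x)$, obtaining $y^+$ and $\nu$.
   - Set $G(x)=\nabla_x\mathcal L(x,y^+,\ell_f\nu)$.
3. Return $w$ and an $\varepsilon$-best response to it.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and $0<\varepsilon\le\Delta$. Put $\Gamma=2+\kappa+\alpha+(\Delta+\ell D_x^2+MD_y)/\varepsilon$. With the inputs specified in Appendix B.1, Algorithm 1 returns an $\varepsilon$-equilibrium within the following number of calls.

1. If $\varepsilon\le\ell D_x^2$:
$$O\Big(\kappa\sqrt{\ell D_x^2/\varepsilon}\ \log\Gamma\Big).$$
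2. If $V$ is $\mu_x$-strongly convex and $\varepsilon\le\mu_xD_x^2$:
$$O\Big(\kappa\sqrt{\ell/\mu_x}\ \log(4\Delta/\varepsilon)\,\log\Gamma\Big).$$

Without strong concavity, Example 1 shows that Lagrangian gradients are unreliable. Values of $V$ can still be computed to accuracy $\delta$ with $O(\delta^{-1/2})$ calls. An ellipsoid method that tolerates errors of size $\varepsilon/\mathrm{poly}(n,\log\varepsilon^{-1})$ then gives the next bound.

**Theorem 3.** Suppose Assumption 1 holds and $0<\varepsilon\le\min\{\Delta,\ell_fD_y^2\}$. A deterministic algorithm computes an $\varepsilon$-equilibrium with

$$\tilde O\Big(n^{7.5}\sqrt{\ell_fD_y^2/\varepsilon}\Big)$$

calls. The hidden factor is polylogarithmic in $n$ and $\Delta/\varepsilon$, and is independent of $m$, $K$, and $\sigma$.

We have not tried to minimize the exponent of $n$.

## 5 Lower Bounds

Each loop of Algorithm 1 contributes a factor of $\sqrt\kappa$. With independent action sets, one of these factors can be removed. With coupled constraints, both are necessary.

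**Theorem 4.** Fix $\ell,\mu_y,R>0$ with $\kappa=\ell/\mu_y\ge56$, and fix $\mu_x\in[0,\ell/2]$. Consider games, in arbitrary dimensions, that satisfy Assumptions 1 and 2 and have these properties:

- $X$ and $Y$ are balls of radii $R$ and $\kappa R$;
- the constraints are linear and known to the algorithm;
- $f$ is an $\ell$-smooth quadratic, and $f(\cdot,y)$ and $V$ are $\mu_x$-strongly convex.

Every deterministic algorithm that finds an $\varepsilon$-equilibrium of all such games needs, in the worst case,

1. $\Omega\big(\kappa\sqrt{\ell R^2/\varepsilon}\big)$ evaluations if $\mu_x=0$ and $\varepsilon\le\ell R^2/100$;
2. $\Omega\big(\kappa\sqrt{\ell/\mu_x}\,\log(\mu_xR^2/\varepsilon)\big)$ evaluations if $\mu_x>0$ and $\varepsilon\le\mu_xR^2/100$.

The exponent of $\varepsilon$ in Theorem 3 is also optimal. Take $n=1$, a vacuous constraint, and $f=x^2/2+H(y)$. An $\varepsilon$-equilibrium then contains an $\varepsilon$-maximizer of an arbitrary smooth concave $H$. Finding one takes $\Omega(\varepsilon^{-1/2})$ evaluations (Nemirovski and Yudin, 1983). Our last theorem concerns the factor that depends on $n$.

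**Theorem 5.** There is an absolute constant $C_0$ with the following property. Let $J\ge2$ be even, let $\mu_x\in\{0,1\}$, and put

$$N=2^{J/2-1},\qquad n=10N^5,\qquad a=\frac1{320J}.$$

For every deterministic algorithm making at most $N$ calls, there is a game satisfying Assumption 1 with $\sigma=1$ such that:

1. $D_x$, $D_y$, and the Lipschitz and smoothness constants of $f$ and of every $g_k$ are at most $C_0$;
2. $V(x)=\mathrm{const}+a\langle c,x\rangle+\frac{\mu_x}2\|x\|^2$ for a unit vector $c\in\mathbb R^n$;
3. the algorithm's output $\hat x$ has $V(\hat x)-V^*\ge a/2$ if $\mu_x=0$, and $V(\hat x)-V^*\ge a^2/2$ if $\mu_x=1$.

Taking $J$ of order $1/\varepsilon$, or of order $1/\sqrt\varepsilon$ when $\mu_x=1$, gives the exponential bounds in Table 1. Equivalently, $\Omega(n^{1/5})$ calls are needed at accuracy of order $1/\log n$. Hence any bound that is polynomial in $1/\varepsilon$ and independent of $m$ and $K$ must grow as a power of $n$.

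In the construction, the constraints force the follower to track the leader's position at $J$ scales. Where $\langle c,x\rangle$ is sufficiently negative, they also force a hidden coordinate of the follower to equal $1$. This coordinate produces the slope of $V$. Near the hyperplane $\langle c,x\rangle=0$ the forcing is masked, and only a long chain leads to the hidden coordinate.

## 6 Conclusion

The curvature of the follower's payoff divides smooth convex-concave min-max Stackelberg games into two classes. With strong concavity, the value function is smooth and two nested accelerated loops are optimal up to logarithms. With concavity alone, the optimal exponent of $1/\varepsilon$ is $1/2$ for each fixed leader dimension, but no dimension-free polynomial rate exists.

Three questions are not settled here. Our lower bounds do not cover randomized algorithms. The powers of $n$ in Theorems 3 and 5 are far apart. Finally, the games in Theorem 5 have very large $m$ and $K$, so they do not exclude bounds polynomial in those parameters.

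## A Proof of the Smooth Envelope Theorem

Auxiliary symbols in the appendices are local to each proof.

For $e\in\mathbb R^m$, call $(y,\lambda)$ an **$e$-KKT pair** at $x$ if

- $y\in C(x)$, $\lambda\ge0$, $\|\lambda\|_1\le B$, and $\langle\lambda,g(x,y)\rangle=0$;
- $y$ maximizes $\mathcal L(x,\cdot,\lambda)-\langle e,\cdot\rangle$ over $Y$.

**Lemma 1.** Under Assumptions 1 and 2, let $(y,\lambda)$ be an $e$-KKT pair at $x$, and put $G=\nabla_x\mathcal L(x,y,\lambda)$. For $x'\in X$, write $d=x'-x$ and $\rho=\|y^*(x')-y\|$. Then

$$V(x')-V(x)-\langle G,d\rangle\le\frac\ell2\|d\|^2+(\|e\|+\ell\|d\|)\rho-\frac{\mu_y}2\rho^2\le\frac\ell2\|d\|^2+\frac{(\|e\|+\ell\|d\|)^2}{2\mu_y}.\tag{2}$$

*Proof.* Let $y'=y^*(x')$. Since $g(x',y')\ge0$, we have $V(x')\le\mathcal L(x',y',\lambda)$. Since $\nabla_x\mathcal L(\cdot,\cdot,\lambda)$ is $\ell$-Lipschitz,

$$\mathcal L(x',y',\lambda)\le\mathcal L(x,y',\lambda)+\langle G,d\rangle+\ell\rho\|d\|+\tfrac\ell2\|d\|^2.$$

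Strong concavity and the maximizing property of $y$ give

$$\mathcal L(x,y',\lambda)\le\mathcal L(x,y,\lambda)+\|e\|\rho-\tfrac{\mu_y}2\rho^2.$$

Also $\mathcal L(x,y,\lambda)=f(x,y)\le V(x)$. This proves the first inequality. Maximizing over $\rho$ gives the second. ∎

**Proof of Theorem 1.** KKT multipliers exist by Slater's condition. Each satisfies $f(x,\hat y)+\sigma\|\lambda\|_1\le V(x)$, so $\|\lambda\|_1\le MD_y/\sigma\le B$. Lemma 1 with $e=0$ gives

$$V(x+d)\le V(x)+\langle G,d\rangle+\tfrac12\ell(1+\kappa)\|d\|^2.\tag{3}$$

Let $x$ be interior and let $s$ be any subgradient of $V$ at $x$. Then $\langle s-G,d\rangle\le O(\|d\|^2)$ for all small $d$, so $s=G$. Thus $V$ is differentiable at $x$ with gradient $G$.

By (3), the function $\frac12\ell(1+\kappa)\|\cdot\|^2-V$ is convex on the interior of $X$. Mollifications of $V$ therefore have Hessians between $0$ and $\ell(1+\kappa)I$. Passing to the limit gives the Lipschitz bound on $\nabla V$.

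Finally, the left side of (2) is non-negative by convexity. Hence $\rho^2\le2\kappa\rho\|d\|+\kappa\|d\|^2$, which implies $\rho\le(2\kappa+1)\|d\|$. ∎

## B Convergence Results for Section 4

We first record the standard estimate for AGD with errors.

**Lemma 2.** Let $F$ be convex on a compact convex set $Z$, with minimizer $u^*$. Suppose that for all $x,u\in Z$,

$$-\eta\le F(u)-F(x)-\langle G(x),u-x\rangle\le\tfrac L2\|u-x\|^2+\eta.\tag{4}$$

Then $E_k=F(w_k)-F(u^*)$ satisfies

$$E_T\le 2L\|w_0-u^*\|^2/T^2+2\eta T.$$

If $F$ is $\mu$-strongly convex and $T\ge\sqrt{8L/\mu}$, then $E_T\le E_0/2+2\eta T$.

*Proof.* Put $m_k(u)=F(x_k)+\langle G(x_k),u-x_k\rangle$ and $r_k=\|v_k-u^*\|^2$. The upper inequality in (4) gives

$$F(w_{k+1})\le(1-\tau_k)m_k(w_k)+\tau_k\Big[m_k(v_{k+1})+\tfrac{L\tau_k}2\|v_{k+1}-v_k\|^2\Big]+\eta.$$

The point $v_{k+1}$ minimizes the strongly convex function in brackets over $Z$. So the bracket is at most $m_k(u^*)+\frac{L\tau_k}2(r_k-r_{k+1})$. Using $m_k\le F+\eta$, we obtain

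$$E_{k+1}\le(1-\tau_k)E_k+\tfrac{L\tau_k^2}2(r_k-r_{k+1})+2\eta.$$

Divide by $\tau_k^2$ and sum, using $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$. This gives $E_T\le\tau_{T-1}^2Lr_0/2+2\eta T$, and the first claim follows. The second follows from $r_0\le2E_0/\mu$. ∎

### B.1 Proof of Theorem 2

Let $L=3\kappa\ell$. In case 1, take $T=\lceil\sqrt{8LD_x^2/\varepsilon}\rceil$ and $S=1$. In case 2, take $T=\lceil\sqrt{8L/\mu_x}\rceil$ and $S=\lceil\log_2(4\Delta/\varepsilon)\rceil$. In both cases, set

$$\theta=\frac\varepsilon{2\Delta},\quad\eta=\frac\varepsilon{16T},\quad t=\min\Big\{\frac\theta{1+\alpha},\frac\eta{LD_x^2}\Big\},\quad\delta=\frac{\eta t}2,\quad\gamma=\frac{\mu_y\delta}{8\ell_f}.$$

*Step 1: the inner loop produces an $e$-KKT pair.* Let $\lambda=\ell_f\nu$ and

$$q(u)=\langle\nabla_yf(x,y),u-y\rangle-\tfrac{\ell_f}2\|u-y\|^2.$$

Then $y^+$ maximizes $q+\langle\lambda,g(x,\cdot)\rangle$ over $Y$, with complementary slackness. Comparison with a Slater point gives $\sigma\|\lambda\|_1\le q(y^+)-q(\hat y)\le\sigma B$.

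Put $e=\nabla_yf(x,y^+)-\nabla q(y^+)$, so that $\|e\|\le2\ell_f\|y^+-y\|$. The differentiable concave functions $q$ and $f(x,\cdot)-\langle e,\cdot\rangle$ have the same gradient at $y^+$. By the first-order optimality condition, $y^+$ also maximizes $\mathcal L(x,\cdot,\lambda)-\langle e,\cdot\rangle$. Thus $(y^+,\lambda)$ is an $e$-KKT pair.

Since $y\in C(x)$ and $y^+$ maximizes $q$ over $C(x)$,

$$\gamma\ge f(x,y^+)-f(x,y)\ge q(y^+)\ge\tfrac{\ell_f}2\|y^+-y\|^2.$$

Hence $\|e\|^2\le8\ell_f\gamma=\mu_y\delta$. Lemma 1 now gives

$$V(u)\le V(x)+\langle G(x),u-x\rangle+\tfrac L2\|u-x\|^2+\delta\qquad(u\in X).\tag{5}$$

*Step 2: convexity turns (5) into a lower bound.* Translate so that $x^\circ=0$. Let $x=(1-\theta)x'\in X_\theta$ and $u\in X$. The point

$$x^-=x-t(u-x)=(1+t)(1-\theta)x'+t\alpha\,(-u/\alpha)$$

lies in $X$. Indeed, $x'$, $-u/\alpha$, and $0$ lie in $X$ by (1), and the two coefficients sum to at most $1$. Convexity gives $(1+t)V(x)\le V(x^-)+tV(u)$. Applying (5) at $x^-$,

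$$V(u)\ge V(x)+\langle G(x),u-x\rangle-\tfrac12LtD_x^2-\delta/t\ge V(x)+\langle G(x),u-x\rangle-\eta.$$

Since $\delta\le\eta$, condition (4) holds for $V$ on $X_\theta$.

*Step 3: accuracy.* By convexity, $\min_{X_\theta}V\le V^*+\theta\Delta=V^*+\varepsilon/2$. In case 1, Lemma 2 bounds the final gap on $X_\theta$ by $\varepsilon/4+\varepsilon/8$. In case 2, each repetition takes a gap $E$ to at most $E/2+\varepsilon/8$, so the final gap is at most $2^{-S}\Delta+\varepsilon/4\le\varepsilon/2$. In both cases $V(w)\le V^*+\varepsilon$, and the returned pair is an $\varepsilon$-equilibrium.

*Step 4: cost.* One projection gives a point of $C(x)$, whose gap in the follower's problem is at most $MD_y$. By Lemma 2 with exact gradients, $O(\sqrt\kappa)$ calls halve this gap. The ratio $MD_y/\gamma$ is bounded by a fixed polynomial in $\Gamma$. Each best response therefore costs $O(\sqrt\kappa\log\Gamma)$ calls, and the algorithm computes $ST+1$ of them. ∎

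### B.2 Proof of Theorem 3

It suffices to compute a $(2\varepsilon,\varepsilon)$-equilibrium and then halve $\varepsilon$. Set

$$\Lambda=\ln(3\Delta/\varepsilon)>1,\qquad A=16n^2\Lambda,\qquad h=\frac1{24A\Lambda\sqrt n},\qquad\delta=\varepsilon Ah^2.$$

By Lemma 2, a $\delta$-best response $\tilde y(x)$ costs $O(\sqrt{\ell_fD_y^2/\delta})$ calls. Write $\hat V(x)=f(x,\tilde y(x))$, so that $V-\delta\le\hat V\le V$.

We use two classical facts (Grötschel et al., 1988, Chapter 3).

- The smallest ellipsoid $E_0$ containing $X$ has volume at most $n^n\operatorname{vol}X$.
- For a unit vector $v$, the part of the unit ball where $\langle v,x\rangle\le1/(2n)$ lies in an ellipsoid whose volume is at most $e^{-c_1/n}$ times that of the ball. Here $c_1>0$ is absolute. We call such a halfspace a **shallow cut**.

The algorithm starts from $E_0$ and makes one shallow cut per round. It returns the evaluated center with the smallest $\hat V$, together with its approximate best response.

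*One round.* Choose affine coordinates in which the current ellipsoid $E$ is the unit ball. Define

$$U(z)=V(z)-\hat V(0)+\varepsilon,\qquad\hat U(z)=\hat V(z)-\hat V(0)+\varepsilon,\qquad P(z)=\hat U(z)e^{-A\|z\|^2}.$$

Start at $z=0$. While some neighbor $z'=z\pm he_i$ has $P(z')>e^{Ah^2}P(z)$, move to it. If the center or a neighbor lies outside $X$, end the round with a halfspace separating that point from $X$.

We have $P(0)=\varepsilon$ and $\hat U\le3\Delta$. So there are at most $\Lambda/(Ah^2)$ moves, and throughout the search $\hat U(z)\ge\varepsilon$ and $A\|z\|^2\le\Lambda$. In particular $\|z\|\le1/(4n)$, and every examined point has norm at most $1/(2n)$. A separating halfspace therefore gives a shallow cut that contains $X$.

Suppose instead that the search stops at $z$ with all neighbors in $X$. Then $z$ is interior, and $V$ has a subgradient $s$ there. With $\tau_\pm=\pm2Ahz_i+2Ah^2$, the stopping rule gives

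$$\pm hs_i\le\hat U(z\pm he_i)+\delta-\hat U(z)\le\hat U(z)\,(e^{\tau_\pm}-1+Ah^2).$$

Here $|\tau_\pm|\le1$, so $e^{\tau_\pm}-1\le\tau_\pm+\tau_\pm^2$. Also $\tau_\pm^2\le8A^2h^2z_i^2+Ah^2$, because $8Ah^2\le1$. It follows that

$$|s_i/\hat U(z)-2Az_i|\le Ah(4+8Az_i^2),$$

and therefore

$$\|s/\hat U(z)-2Az\|\le Ah(4\sqrt n+8\Lambda)\le\tfrac12.$$

Let $x\in X\cap E$ satisfy $U(x)\le0$. Since $U\ge\hat U$ and $\|x-z\|\le5/4$,

$$0\ge U(z)+\langle s,x-z\rangle\ge\hat U(z)\big(\tfrac38+2A\langle z,x-z\rangle\big).$$

Thus $\langle z,x\rangle<\|z\|^2$. If $z\ne0$, the shallow cut with $v=z/\|z\|$ retains every such $x$. If $z=0$, no such $x$ exists, and we make an arbitrary shallow cut.

*Correctness.* Let $x^*$ minimize $V$. On $X'=x^*+(\varepsilon/\Delta)(X-x^*)$ we have $V\le V^*+\varepsilon$. If every evaluated center had $\hat V>V^*+2\varepsilon$, then every round would retain $X'$. But $\operatorname{vol}X'\ge(\varepsilon/(n\Delta))^n\operatorname{vol}E_0$. Hence a center with $\hat V\le V^*+2\varepsilon$ appears within $O(n^2\log(2n\Delta/\varepsilon))$ rounds. The output is then a $(2\varepsilon,\varepsilon)$-equilibrium.

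*Cost.* We have $1/(Ah^2)=O(n^3\Lambda^3)$. A round thus uses $O(n^4\Lambda^4)$ values of $\hat V$, each costing $O\big((n\Lambda)^{3/2}\sqrt{\ell_fD_y^2/\varepsilon}\big)$ calls. Multiplying by the number of rounds proves the theorem. ∎

## C Omitted Proofs for Section 5

### C.1 Proof of Theorem 4

*One link.* Write $\mu=\mu_y$ and $N=\lfloor\sqrt{\kappa/56}\rfloor$. Let $P$ be the Laplacian of the path on $3N$ vertices. Its kernel consists of the constant vectors. Its other eigenvalues are $4\sin^2(\pi j/(6N))$ for $1\le j<3N$, and they lie in $[4/(9N^2),4]$. Put

$$Q=\mu\big(I+\tfrac{27}4N^2P\big).$$

Then $\mu I\preceq Q\preceq\frac\ell2I$, and $Q\succeq4\mu I$ on the orthogonal complement of the constants.

Let $p$ and $q$ be the unit-norm indicator vectors of the first and last $N$ vertices. Define $\beta=p^\top Q^{-1}q$ and $\rho=p^\top Q^{-1}p=q^\top Q^{-1}q$. The vectors $p,q$ have the same constant component, of squared norm $1/3$. Therefore

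$$\frac1{6\mu}=\frac1{3\mu}-\frac23\cdot\frac1{4\mu}\le\beta\le\rho\le\frac1\mu.$$

Set

$$\gamma=\ell/4,\qquad\gamma'=\gamma\sqrt{2\mu(\rho-\beta)}\le\sqrt2\,\gamma,\qquad H=\gamma^2\beta\ge\kappa\ell/96.$$

*The game.* An integer $T$ and a number $s_0$ with $s_0^2\le7R^2$ are chosen below. Let $n$ be sufficiently large, and center both balls at the origin. The follower chooses $y=(w,w',z)\in(\mathbb R^n)^3$, subject to

$$w_j\pm(\gamma'/\mu)x_j\ge0\qquad(1\le j\le n).$$

The objective depends on a hidden orthonormal family in $\mathbb R^n$, consisting of vectors $a_i$ ($1\le i\le T$) and $b_{ij}$ ($0\le i\le T$, $1\le j\le3N$). Write $s_i=\langle a_i,x\rangle$ for $1\le i\le T$, put $s_{T+1}=0$, and let $z_i=(\langle b_{ij},z\rangle)_j$. Define

$$\begin{aligned}f={}&\frac{\mu_x}2\|x\|^2-\frac\mu2\|y\|^2+\gamma'\Big\langle x-\sum_{i=1}^Ts_ia_i,\ w'\Big\rangle\\&+\sum_{i=0}^T\Big[\gamma\langle z_i,s_ip-s_{i+1}q\rangle-\tfrac12z_i^\top(Q-\mu I)z_i\Big].\end{aligned}$$

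This function is $\mu_x$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Its $xx$ and $yy$ Hessian blocks have norm at most $\ell/2$. Since $p\perp q$, its mixed block has norm at most $\sqrt2\gamma<\ell/2$. So $f$ is $\ell$-smooth.

Ignore the ball $Y$ for the moment. The maxima over $w$, $w'$, and $z$ are, respectively,

$$-\gamma^2(\rho-\beta)\|x\|^2,\qquad\gamma^2(\rho-\beta)\Big(\|x\|^2-\sum_{i=1}^Ts_i^2\Big),\qquad\frac{\gamma^2}2\sum_{i=0}^T\big(\rho s_i^2+\rho s_{i+1}^2-2\beta s_is_{i+1}\big).$$

The maximizer has squared norm at most $(\gamma/\mu)^2(6R^2+s_0^2)<\kappa^2R^2$, so it lies in the interior of $Y$. Increasing each $w_j$ slightly gives a Slater point. Adding the three maxima,

$$V(x)=\frac{\mu_x}2\|x\|^2+\frac H2\sum_{i=0}^T(s_i-s_{i+1})^2+\mathrm{const}.\tag{6}$$

The game therefore belongs to the stated class.

*The adversary.* Give $a_i$ the level $iN$, and give $b_{ij}$ the level $iN+\min\{N,\max\{0,j-N\}\}$. The terms of $f$ that depend on hidden vectors are of two types. The linear terms involve only level $0$. Every other term is a product of two hidden coordinates whose levels differ by at most one.

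Consequently, if all four blocks of a query are orthogonal to the vectors of level at least $t\ge1$, the answer depends only on the vectors of level at most $t$.

The adversary fixes the level-$0$ vectors in advance. On receiving evaluation $t$, it chooses the level-$t$ vectors orthogonal to the earlier hidden vectors and to all query blocks seen so far. At the end, it chooses the remaining vectors in the same way, and also orthogonal to the output $\hat x$. All answers are consistent with the final game. Projections reveal nothing, since the constraints are known. Hence, for any integer $J\ge1$,

$$\text{fewer than }JN\text{ evaluations}\ \Longrightarrow\ s_i(\hat x)=0\text{ for all }i\ge J.\tag{7}$$

*Case $\mu_x=0$.* Take $T=2J-1$ and $s_0^2=R^2/J$. The sum in (6) has minimum $s_0^2/(2J)$. It is attained at $s_i=s_0(1-i/(2J))$, which corresponds to a point of $X$. If $s_J=0$, the sum is at least $s_0^2/J$. So under (7),

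$$V(\hat x)-V^*\ge HR^2/(4J^2).$$

Let $J$ be the largest integer strictly below $\sqrt{HR^2/(8\varepsilon)}$, a quantity that exceeds $2$. Then the gap exceeds $2\varepsilon$, and $JN=\Omega(\kappa\sqrt{\ell R^2/\varepsilon})$.

*Case $\mu_x>0$.* Define $\omega>0$ by $\cosh\omega=1+\mu_x/(2H)$. Then $\omega\le\sqrt{\mu_x/H}<1$. Take $s_0=R\sqrt{e^{2\omega}-1}$, so that $s_0^2\le7R^2$. The unconstrained minimizer of (6) is $\sum_is_i^*a_i$, where

$$s_i^*=s_0\,\frac{\sinh(\omega(T+1-i))}{\sinh(\omega(T+1))}\le s_0e^{-\omega i}.$$

It lies in $X$. Let $J=\lceil\ln(\mu_xR^2/(8\varepsilon))/(2\omega)\rceil$. Since $s_i^*\to s_0e^{-\omega i}$ as $T\to\infty$, we may fix $T$ such that

$$\sum_{i\ge J}(s_i^*)^2\ge\tfrac12R^2e^{-2\omega(J-1)}.$$

Under (7), strong convexity gives $V(\hat x)-V^*\ge\frac14\mu_xR^2e^{-2\omega(J-1)}>2\varepsilon$. Finally, $JN=\Omega\big(\kappa\sqrt{\ell/\mu_x}\log(\mu_xR^2/\varepsilon)\big)$. ∎

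### C.2 Proof of Theorem 5

Let $X$ be the ball of radius $1/2$ about the origin in $\mathbb R^n$. Put $\delta=2^{1-J}=1/(2N^2)$. The letter $r$ ranges over the $J$ **scales** $1,\frac12,\dots,\delta$. Write $k_r(d)=e^{-d^2/(2r^2)}$.

We first construct the constraints that make the follower track the leader.

**Lemma 3.** There are finitely many points $p_i\in X$, with every $x\in X$ within distance $\delta$ of one of them, and vectors $y_i$ of norm $\sqrt2$ in a Euclidean space, such that the following holds. Write $d_{ij}=\|p_i-p_j\|$.

There are linear functions $u_{j,r}$ of norm at most $\sqrt J$ with $u_{j,r}(y_i)=k_r(d_{ij})$. There are also functions

$$M_j(x,y)=\langle y,A_j(x-p_j)+q_j\rangle-m_0,\qquad\|A_j\|\le1,\quad\|q_j\|\le2,\quad|m_0|\le1,$$

with these properties.

- (a) If $p_j$ is a nearest point to $x$, then $M_j(x,y_i)\le0$ for all $i$.
- (b) If $p_i$ is a nearest point to $x$, then $M_j(x,y_i)\ge0$ for all $j$. If also $d_{ij}>\delta$, then $M_j(x,y_i)\ge d_{ij}/(10J)$.

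*Proof.* For $d\in[0,1]$, put $\rho=\max\{d,\delta\}$ and

$$w(d)=\sum_r\frac{k_r(d)}r,\qquad b(d)=\sum_rr\,(1-k_r(d)).$$

We claim that

$$\frac{0.3}\rho\le w(d)\le\frac4\rho,\qquad\frac{d^2}{6\rho}\le b(d)\le\frac{3d^2}\rho.\tag{8}$$

For the lower bounds, keep only the scale in $[\rho,2\rho)$, and use $1-e^{-t}\ge3t/4$ on $[0,1/2]$. For the upper bounds, split the scales at $\rho$. Those with $r\ge\rho$ satisfy $\sum1/r\le2/\rho$, $k_r\le1$, and $1-k_r(d)\le d^2/(2r^2)$. Those with $r<\rho$ occur only if $\rho=d$. They satisfy $\sum r\le2d$ and $k_r(d)\le r^2/d^2$. This proves (8), which implies

$$\frac{w(d)d^2}{480}\le\frac{b(d)}{20}\le\frac{w(d)d^2}2.\tag{9}$$

Let $\{p_i\}$ be a maximal $\delta_0$-separated subset of $X$, where $\delta_0\le\delta/480$ is chosen below. Every $x\in X$ is within $\delta_0$ of this set. Call a pair $i,j$ **near** if $d_{ij}\le480\delta_0$. By a volume comparison, each $j$ belongs to at most $961^n$ near pairs $(i,j)$. Define

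$$\beta_{ij}=\begin{cases}w(d_{ij})d_{ij}^2/2&\text{for near pairs,}\\ b(d_{ij})/20&\text{otherwise.}\end{cases}$$

We use the standard Fourier representation of the Gaussian kernel. For a standard Gaussian vector $\omega\in\mathbb R^n$, regard

$$\phi_r(p)=\big(\cos(\langle\omega,p\rangle/r),\ \sin(\langle\omega,p\rangle/r)\big)$$

as an element of $L^2$. Then $\langle\phi_r(p),\phi_r(p')\rangle=k_r(\|p-p'\|)$ and $\|rD\phi_r(p)h\|=\|h\|$. With $e_i$ denoting standard basis vectors, define

$$y_i=\big(J^{-1/2}\phi_r(p_i)\big)_r\oplus e_i,\qquad A_jh=\big(J^{-1/2}rD\phi_r(p_j)h\big)_r\oplus0,$$
$$q_j=\big(J^{-1/2}r\phi_r(p_j)/20\big)_r\oplus q_j',\qquad m_0=\frac1{20J}\sum_rr,$$

where $q_j'$ has entries $(b(d_{ij})/20-\beta_{ij})/J$.

The vector $q_j'$ has at most $961^n$ non-zero entries. By (8) and (9), each has absolute value at most $2(480\delta_0)^2/\delta$. Choose $\delta_0$ small enough that $\|q_j'\|\le1$. Let $u_{j,r}(y)$ be $\sqrt J$ times the inner product of the $r$-block of $y$ with $\phi_r(p_j)$. All the stated norm bounds now hold. Projecting onto the span of the $y_i$ makes the space finite-dimensional and preserves these bounds.

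Differentiating the kernel gives

$$J\,M_j(x,y_i)=w(d_{ij})\langle x-p_j,\ p_i-p_j\rangle-\beta_{ij}.$$

Write $d=d_{ij}$. In case (a), the inner product is at most $\min\{d^2/2,\delta_0d\}$. The first bound handles near pairs. For the other pairs, $\delta_0d\le d^2/480$, and (9) applies.

In case (b), the inner product is at least $d^2/2$, while $\beta_{ij}\le w(d)d^2/2$. If $d>\delta$, the inner product is at least $d^2-\delta_0d\ge\frac{479}{480}d^2$. Then $JM_j(x,y_i)\ge w(d)d^2/3\ge d/10$ by (8). ∎

*Step 1: a hidden coordinate.* Let $b_1,\dots,b_{2N}$ be orthonormal vectors in $\mathbb R^{3N}$, to be chosen by the adversary. For $\zeta\in\mathbb R^{3N}$, put $\xi_i=\langle b_i,\zeta\rangle$ and

$$z=N^{-1/2}\sum_{i>N}\xi_i,\qquad H(\zeta)=\delta\sqrt N\,\xi_1-\frac12\sum_{i<2N}(\xi_i-\xi_{i+1})^2.$$

Define $\zeta^*$ in the span of the $b_i$ by

$$z(\zeta^*)=1,\qquad\xi_i^*-\xi_{i+1}^*=\delta N^{-1/2}\min\{N,2N-i\}.$$

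Its coordinates differ from one another by at most $2\delta N^{3/2}=N^{-1/2}$, and the last $N$ have mean $N^{-1/2}$. Hence $\|\zeta^*\|^2\le8$. Direct differentiation gives $\nabla H(\zeta^*)=\delta\nabla z$. With $H^*=H(\zeta^*)$, concavity yields

$$H(\zeta)\le H^*-\delta(1-z).\tag{10}$$

*Step 2: the game.* Let $\psi(\tau)=|\tau|$ for $|\tau|\ge1/4$, and $\psi(\tau)=2\tau^2+1/8$ otherwise. Define

$$S(v,v')=\tfrac12\big(v+v'+\psi(v-v')\big).$$

This function is convex, $4$-smooth, non-decreasing in each argument, and at least $\max\{v,v'\}$. When $|v-v'|\ge1/4$, its value and gradient are those of the maximum.

The follower chooses $(y,\zeta,t)$ in

$$Y=\operatorname{conv}\{y_i\}\times\{\|\zeta\|\le3\}\times[-10,0].$$

Given a unit vector $c$, put $\theta_{j,r}=1/4$ if $\langle c,p_j\rangle\le-4r$, and $\theta_{j,r}=0$ otherwise. The objective and constraints are

$$f=t+H(\zeta)+az\langle c,x\rangle+\tfrac{\mu_x}2\|x\|^2,\qquad g_0=1-z^2,$$
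$$g_{j,r}=M_j(x,y)-\frac r{10J}\,S\big(1-3u_{j,r}(y),\ \theta_{j,r}(1-z)\big)-t.$$

All are concave in the follower's action. Their Lipschitz and smoothness constants are bounded absolutely, since the factor $1/J$ offsets $\|\nabla u_{j,r}\|^2\le J$. We have $|M_j|\le3\sqrt2+1$ and $0\le u_{j,r}\le1$ on $X\times Y$. So taking $\zeta=0$ and $t=-10$ makes every constraint at least $1$.

*Step 3: the value function.* Write $s=\langle c,x\rangle$. We show that

$$V(x)=H^*+as+\tfrac{\mu_x}2\|x\|^2.\tag{11}$$

For the lower bound, let $p_i$ be nearest to $x$. The action $(y_i,\zeta^*,0)$ has the payoff in (11) and satisfies $g_0=0$. To check $g_{j,r}\ge0$, use Lemma 3(b) in two cases.

- If $d_{ij}\le r$, then $1-3k_r(d_{ij})<-1/4$. The $S$ term vanishes, and $M_j\ge0$.
- If $d_{ij}>r$, then $S\le S(1,0)=1$ and $M_j\ge r/(10J)$.

For the upper bound, take any feasible action. It has $z\le1$. We claim that

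$$t\le(1-z)(as+\delta).\tag{12}$$

Let $p_j$ be nearest to $x$. If $\langle c,p_j\rangle>-4\delta$, then $s\ge-5\delta$. Hence $as+\delta\ge0$, and (12) follows from $t\le0$.

Otherwise, let $r$ be the largest scale with $\langle c,p_j\rangle\le-4r$. Since $r\le1/8$, the number $2r$ is also a scale, so $s\ge-8r-\delta$. By Lemma 3(a), $M_j(x,y)\le0$ on the convex hull of the $y_i$. The constraint $g_{j,r}\ge0$ then gives

$$t\le-\frac r{40J}(1-z)=-8ar(1-z)\le(1-z)(as+\delta).$$

This proves (12). Adding (10) and (12) bounds the payoff by the right side of (11). Thus (11) holds, and the game satisfies Assumption 1 and items 1 and 2 of the theorem.

*Step 4: the adversary.* The adversary answers as though

$$f=t+H(\zeta)+\tfrac{\mu_x}2\|x\|^2,\qquad g_0\equiv1,\qquad\theta_{j,r}\equiv0.$$

The feasible sets of this reference game involve no hidden data. Each call **records** one point of $X\times Y$. An evaluation records the queried point. A projection records $x$ together with the projected action.

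After recording the point of call $\tau$, the adversary chooses $b_\tau$ orthogonal to the earlier $b_i$ and to every recorded $\zeta$. All later $b_i$ obey the same rule, and dimension $3N$ leaves room for these choices. At the point of call $\tau$, we thus have $\xi_i=0$ for $i\ge\tau$. The value and gradient of $H$ there depend only on $b_1,\dots,b_\tau$, so the answers are well defined. Since there are at most $N$ calls, every recorded point has $z=0$.

Once the algorithm has output $\hat x$, write each recorded $y$ as a convex combination $\sum_i\pi_iy_i$. Let $\Sigma$ be the sum of the matrices $\sum_i\pi_ip_ip_i^\top$ over all recorded points. It is positive semidefinite, with trace at most $N/4$. The subspace orthogonal to $\hat x$ and to all recorded $x$ has dimension at least $n-N-1\ge8N^5$. It therefore contains a unit vector $c$ with

$$c^\top\Sigma c\le\frac1{32N^4}=\frac{\delta^2}8.\tag{13}$$

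This choice of $c$ fixes the game.

*Step 5: consistency.* At a recorded point, $z=0$ and $\langle c,x\rangle=0$. Hence $f$ and $g_0$ have their reference values and gradients there.

Now consider a constraint with $\theta_{j,r}=1/4$. By (13) and Markov's inequality, the indices $i$ with $|\langle c,p_i\rangle|>\delta$ carry total weight at most $1/8$. Every other index has $d_{ij}\ge4r-\delta\ge3r$. Therefore

$$u_{j,r}(y)=\sum_i\pi_ik_r(d_{ij})\le\tfrac18+e^{-9/2}<\tfrac16.$$

The first argument of $S$ thus exceeds $1/2$. The second is $1/4$ in the actual game and $0$ in the reference game. In both games $S$ locally equals its first argument, so all evaluation answers are correct.

The KKT conditions of a projection are necessary and sufficient. They involve only $Y$, the input, and the values and gradients of the constraints at the projected point. That point was recorded. Hence the projection and its set of multipliers are the same in both games.

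The algorithm therefore outputs $\hat x$ on the actual game as well. Since $\langle c,\hat x\rangle=0$, equation (11) gives $V(\hat x)\ge H^*$. On the other hand, $V^*=H^*-a/2$ when $\mu_x=0$, and $V^*=H^*-a^2/2$ when $\mu_x=1$. This proves item 3. ∎
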